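# Exact optimality properties of the combined Shewhart–CUSUM test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shewhart test maximizes the worst-case probability of detecting a change with the first post-change sample, but its average delay can be far larger than that of CUSUM. We solve the same max-min problem under an arbitrary additional bound on Lorden's average delay. For the modified Lorden criterion, the unique optimum is the combined Shewhart–CUSUM chart of quality control, at every false alarm level. In a one-parameter exponential family, one chart is optimum for all shifts in the given direction at once. The exact optimality of the Shewhart test and that of CUSUM are the two extreme cases of this result. For the modified Pollak criterion we also characterize the optimum exactly, and show that it is a different rule. We determine, up to a vanishing error, the delay that must be paid for a given detection probability. Finally, we treat time varying observations and arbitrary families of post-change measures.

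## 1. Introduction

Let $\xi_1,\xi_2,\ldots$ be independent random vectors that are observed one at a time. Under $\mathsf P_t$, $t\ge0$, the first $t$ of them have the nominal density $f_\infty$ and all later ones have the density $f_0$. Under $\mathsf P_\infty$ no change occurs. We write $\mathsf E_t,\mathsf E_\infty$ for the expectations. We assume that the post-change law is absolutely continuous with respect to the nominal law, and that the likelihood ratio $\ell_t=f_0(\xi_t)/f_\infty(\xi_t)$ has no atoms under $\mathsf P_\infty$.

A detection rule is a stopping time $T\ge1$ of the filtration $\mathscr F_t=\sigma\{\xi_1,\eta_1,\ldots,\xi_t,\eta_t\}$, where the $\eta_t$ are independent uniform variables available for randomization. An independent decision to stop at time 0 cannot improve any criterion below, so we exclude it. False alarms are controlled by requiring $\mathsf E_\infty[T]\ge\gamma$ for a given $\gamma>1$. Lorden [4] measures the speed of detection by
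$$
\mathcal D(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathsf E_t[T-t\mid\mathscr F_t,T>t].\tag{1.1}
$$
Let $D_{\rm C}(\gamma)$ be the infimum of (1.1) under the false alarm constraint, with $D_{\rm C}=1$ for arguments not exceeding 1. Moustakides [7] proved that it is attained by the CUSUM test of Page [11],
$$
T_{\rm C}=\inf\{t>0:Y_t\ge h\},\qquad Y_t=\max\{Y_{t-1},1\}\ell_t,\quad Y_0=0,
$$
when $h$ is chosen so that $\mathsf E_\infty[T_{\rm C}]=\gamma$.

### 1.1. Criteria based on immediate detection

Bojdecki [2], working in a Bayesian setting, proposed to maximize a probability of timely detection instead. The worst-case probabilities of stopping at the first post-change sample are the modified Lorden and Pollak measures
$$
\mathscr J_{\rm L}(T)=\inf_{t\ge0}\operatorname{ess\,inf}\mathsf P_t(T=t+1\mid\mathscr F_t,T>t),\qquad
\mathscr J_{\rm P}(T)=\inf_{t\ge0}\mathsf P_t(T=t+1\mid T>t).
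$$
Times with $\mathsf P_\infty(T>t)=0$ are ignored. By Theorem 2.3 of Moustakides [8], whose Pollak part is due to Pollak and Krieger [12], both measures are maximized subject to $\mathsf E_\infty[T]\ge\gamma$ by the test of Shewhart [13],
$$
\mathcal S=\inf\{t>0:\ell_t\ge\nu\},\qquad \mathsf P_\infty(\ell_1\ge\nu)=1/\gamma.
$$
The paper [8] also covers time varying densities and finitely many post-change measures. Moustakides later treated Markov [9] and hidden Markov [10] data. Tajer and Heydari [17] allow a window of several samples. They find the exact optimum for a survival-weighted average of the detection probabilities, and an asymptotic optimum for the worst case.

### 1.2. Combining the two criteria

None of these formulations accounts for what happens once the first opportunity has been missed. The delay of the Shewhart test is $D_{\rm S}(\gamma)=1/\mathsf P_0(\ell_1\ge\nu)$. For a Gaussian mean shift this is $\gamma^{1-o(1)}$, whereas $D_{\rm C}(\gamma)$ is of order $\log\gamma$. We therefore study the problems
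$$
\sup_T\mathscr J_{\rm L}(T)\quad\text{subject to}\quad\mathsf E_\infty[T]\ge\gamma,\ \ \mathcal D(T)\le D,\tag{1.2}
$$
$$
\sup_T\mathscr J_{\rm P}(T)\quad\text{subject to}\quad\mathsf E_\infty[T]\ge\gamma,\ \ \mathcal D(T)\le D.\tag{1.3}
$$
They are feasible exactly when $D\ge D_{\rm C}(\gamma)$. The results of [8, 12] solve them for $D\ge D_{\rm S}(\gamma)$. We solve them for every feasible $D$.

The rule that emerges from (1.2) is
$$
\mathcal T(\nu,h)=\inf\{t>0:\ \ell_t\ge\nu\ \text{ or }\ Y_t\ge h\},\qquad\nu\le h\le\infty.\tag{1.4}
$$
It is the Shewhart test when $h=\infty$ and CUSUM when $\nu=h$. This combined chart was proposed by Westgard et al. [19] and Lucas [5]. Its run lengths have been studied by Yashchin [21] and by Morais and Pacheco [6], among others. Woodall and Mahmoud [20] discuss Shewhart limits as a protection against unfavorable histories, a concern close to the one expressed by $\mathscr J_{\rm L}$. We know of no earlier result showing that (1.4) is optimum among all stopping times, apart from its two extreme cases. Longer windows and Bayesian criteria are not considered here.

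## 2. The probability maximizing approach under a delay constraint

### 2.1. Modified Lorden criterion

The change that must be caught at once need not be the one for which the delay is guaranteed. Call a density an *ordered alternative* if its likelihood ratio with respect to $f_\infty$ is $r(\ell_t)$, where $r$ is positive and strictly increasing on $(0,\infty)$. Write $\mathsf P_t^r$ and $\mathscr J^r_{\rm L}$ for the corresponding measures and criterion. The delay $\mathcal D$ always refers to $f_0$.

The choice $r(x)=x$ gives $f_0$ and $\mathscr J_{\rm L}$. In a one-parameter exponential family, every member lying on the same side of $f_\infty$ as $f_0$ is an ordered alternative.

**Theorem 2.1.** *i) Let $\mathcal T=\mathcal T(\nu,h)$, where $0<\nu\le h$, $1<h\le\infty$ and $\mathsf E_\infty[\mathcal T]<\infty$. Then $\mathcal D(\mathcal T)=\mathsf E_0[\mathcal T]$ and $\mathscr J^r_{\rm L}(\mathcal T)=\mathsf P_0^r(\ell_1\ge\nu)$. If a stopping time $T$ satisfies*
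$$
\mathsf E_\infty[T]\ge\mathsf E_\infty[\mathcal T],\qquad\mathcal D(T)\le\mathcal D(\mathcal T),\qquad\mathscr J_{\rm L}^r(T)\ge\mathscr J_{\rm L}^r(\mathcal T)\tag{2.1}
$$
*for some ordered alternative, then $T=\mathcal T$ almost surely. When $h=\infty$, the second inequality is not needed.*

*ii) For every $\gamma>1$ and $D_{\rm C}(\gamma)\le D\le\infty$ there are thresholds as in i) such that*
$$
\mathsf E_\infty[\mathcal T]=\gamma,\qquad\mathsf E_0[\mathcal T]=\min\{D,D_{\rm S}(\gamma)\}.\tag{2.2}
$$
*This test is the unique solution of (1.2). It remains the unique solution when $\mathscr J_{\rm L}$ is replaced by $\mathscr J_{\rm L}^r$, for any ordered alternative.*

*Proof.* See the Appendix. ∎

Thus, among rules with $1<\mathsf E_\infty[T]<\infty$, the combined charts are exactly those for which none of the three performance measures can be improved without worsening another.

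**Example 1.** Let $f_\infty=\mathcal N(0,1)$ and $f_0=\mathcal N(\mu,1)$ with $\mu>0$. Then (1.4) stops as soon as
$$
\xi_t\ge\frac\mu2+\frac{\log\nu}\mu\qquad\text{or}\qquad\max_{k\le t}\sum_{j=k}^t\Big(\xi_j-\frac\mu2\Big)\ge\frac{\log h}\mu.
$$
In practice, $\mu$ is a small shift and the first limit is added in order to catch large shifts. Theorem 2.1 justifies this design exactly. Given its false alarm period and its delay at $\mu$, the chart has the largest worst-case probability of immediate detection for every positive shift simultaneously.

### 2.2. Modified Pollak criterion

Fix $1<D<\infty$. For $\beta\in[0,1)$ let
$$
\Gamma_{\rm P}(\beta)=\sup\{\mathsf E_\infty[T]:\ \mathcal D(T)\le D,\ \mathscr J_{\rm P}(T)\ge\beta\},
$$
and define $\Gamma_{\rm L}(\beta)$ in the same way. By Lemma A.4, the value of a feasible problem (1.3) is the largest root $\beta$ of $\Gamma_{\rm P}(\beta)=\gamma$, and its solutions are the rules attaining $\Gamma_{\rm P}(\beta)$. The same holds for (1.2) and $\Gamma_{\rm L}$, and in the models of Sections 3 and 4. It is therefore enough to find the rules attaining these suprema.

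One backward recursion serves for all the remaining problems. Its data are numbers $a_t\ge1$, nonnegative functions $b_t=b_t(\xi_t)$, and sets $\Psi_t$ of $[0,1]$-valued functions of $\xi_t$. For $u,w\ge0$ it reads
$$
\begin{aligned}
g_t(w)&=a_t-w+\max_{\psi\in\Psi_{t+1}}\mathsf E_\infty\big[\psi(\xi_{t+1})\{G_{t+1}(w\ell_{t+1})-b_{t+1}\}\big],\\
G_t(u)&=\min_{w\ge u}\{g_t(w)+D(w-u)\}.
\end{aligned}\tag{2.3}
$$
We start it from $G_N(u)=a_N-u$ and let $N\to\infty$. By Lemma A.3 the iterates converge, and each limit $G_t$ is convex, has slopes in $[-D,-1]$ and satisfies $G_t(0)\ge1$. Let $c_t$ be the smallest minimizer of $g_t(w)+Dw$ over $w\ge0$. The CUSUM statistic with floors $c_t$ is
$$
U_0=0,\qquad W_t=\max\{U_t,c_t\},\qquad U_{t+1}=W_t\ell_{t+1}.\tag{2.4}
$$

**Theorem 2.2.** *For a bounded nonnegative sequence $z=\{z_t\}_{t\ge1}$, apply (2.3) with $a_t=1+(1-\beta)z_{t+1}$, $b_t=z_t\ell_t$, and $\Psi_t$ the set of all measurable $[0,1]$-valued functions.*

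*i) We have $\Gamma_{\rm P}(\beta)=\min_zG_0(0)$. For any minimizing $z$, the unique rule attaining $\Gamma_{\rm P}(\beta)$ is*
$$
\inf\{t>0:\ z_t\ell_t\ge G_t(U_t)\}.\tag{2.5}
$$

*ii) Suppose that the cdf of $\ell_1$ is strictly increasing on $(0,\infty)$ and that $D_{\rm C}(\gamma)<D<D_{\rm S}(\gamma)$. Then the value of (1.3) is strictly larger than the value of (1.2).*

*Proof.* See the Appendix. ∎

In (2.5), the limit for the current sample decreases gradually as the CUSUM statistic grows. This solution is less explicit than (1.4), since the sequence $z$ is specified through a minimization. Part ii) shows that the agreement of the two criteria found in [8] is lost throughout the intermediate range of delays.

### 2.3. The cost of immediate detection

For $\beta\in(0,1)$, choose $\nu$ with $\mathsf P_0(\ell_1\ge\nu)=\beta$ and put $\alpha=\mathsf P_\infty(\ell_1\ge\nu)$. Let
$$
D_{\rm L}(\gamma,\beta)=\inf\{\mathcal D(T):\ \mathsf E_\infty[T]\ge\gamma,\ \mathscr J_{\rm L}(T)\ge\beta\},
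$$
and define $D_{\rm P}(\gamma,\beta)$ likewise. By [8], the constraints can be met only if $\alpha\gamma\le1$. For $\alpha\gamma<1$ and $\epsilon\ge0$ write
$$
\bar D_\epsilon=D_{\rm C}\Big(\frac{\gamma}{1+\epsilon-\alpha\gamma}\Big).
$$
We use the classical expansion for CUSUM [18, Section 8.2]. If $\log\ell_1$ is nonarithmetic, as it is here, and has a finite second moment under both measures, then
$$
D_{\rm C}(\gamma)=I^{-1}\log\gamma+\kappa+o(1),\qquad\gamma\to\infty,\tag{2.6}
$$
where $I=\mathsf E_0[\log\ell_1]$ and $\kappa$ is a constant.

**Theorem 2.3.** *i) If $\alpha\gamma<1$, then for every $\epsilon>0$*
$$
D_{\rm P}\le D_{\rm L}\le\bar D_0,\qquad
\frac1{D_{\rm L}}\le\frac1{\bar D_0}+\beta,\qquad
\frac1{D_{\rm P}}\le\frac1{\bar D_\epsilon}+\mathsf P_0(\ell_1\ge\epsilon\nu).
$$

*ii) Suppose that $\log\ell_1$ has a finite second moment under both measures. If $\gamma\to\infty$ and $\beta$ varies so that $\alpha\gamma\to\rho\in(0,1)$, then*
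$$
D_{\rm L}(\gamma,\beta)=D_{\rm C}(\gamma)+\frac1I\log\frac1{1-\rho}+o(1).\tag{2.7}
$$
*The same expansion holds for $D_{\rm P}(\gamma,\beta)$ if $\mathsf P_0(\ell_1\ge\epsilon\nu)\log^2\gamma\to0$ for every $\epsilon>0$.*

*Proof.* See the Appendix. ∎

Under the last condition, the simple chart (1.4) is therefore within $o(1)$ samples of the optimum for the modified Pollak criterion as well.

**Example 2.** In the model of Example 1 we have $\alpha=\Phi(-s)$, $\beta=\Phi(\mu-s)$ and $\mathsf P_0(\ell_1\ge\epsilon\nu)=\Phi(\mu-s-\mu^{-1}\log\epsilon)$. Here $\Phi$ is the standard Gaussian cdf and $s\sim\sqrt{2\log\gamma}$ is the limit on $\xi_t$. All the conditions of part ii) hold. By Mills' ratio, $\alpha\gamma\to\rho$ implies that $\beta$ is asymptotically $\rho$ times the detection probability of the optimum Shewhart test. So any fixed fraction $\rho<1$ of that probability can be kept with a delay of $D_{\rm C}(\gamma)+O(1)$, in place of $\gamma^{1-o(1)}$.

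For $\mu=1$ and $\gamma=10^4$ the figures are as follows. Those marked $\approx$ use Siegmund's approximation [14] for CUSUM.

| Rule | $\mathscr J_{\rm L}$ | $\mathcal D$ |
|---|---|---|
| Shewhart | $3.27\times10^{-3}$ | $305$ |
| Combined, $\alpha\gamma=0.9$ | $3.02\times10^{-3}$ | at most $D_{\rm C}(10^5)\approx19.6$ |
| CUSUM | $\approx4\times10^{-12}$ | $\approx15.0$ |

## 3. Independent observations with time varying statistics

Now let $\xi_t$ have density $f_{\infty,t}$ before the change and $f_{0,t}$ after it. We assume that the likelihood ratios $\ell_t$ have no atoms and that
$$
\lim_{K\to\infty}\sup_{t>0}\mathsf P_0(\ell_t>K)=0.\tag{3.1}
$$
Choose $\nu_t(\beta)$ with $\mathsf P_0(\ell_t\ge\nu_t(\beta))=\beta$, and put $\nu_t(0)=\infty$. Theorem 3.1 of [8] assumes that $\inf_t\mathsf P_\infty(\ell_t\ge\nu_t(\beta))>0$ for every $\beta\in(0,1)$. That assumption implies (3.1), because $\mathsf P_\infty(\ell_t>K)\le1/K$.

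**Theorem 3.1.** *Let $1<D<\infty$ and $0\le\beta<1$. Apply (2.3) with $a_t=1$, $b_t=0$ and $\Psi_t=\{\psi:\mathsf E_\infty[\ell_t\psi(\xi_t)]\le1-\beta\}$, and let $h_t$ be the zero of $G_t$. Then $\Gamma_{\rm L}(\beta)=G_0(0)$, and the unique rule attaining it is*
$$
\inf\{t>0:\ \ell_t\ge\nu_t(\beta)\ \text{ or }\ U_t\ge h_t\}.\tag{3.2}
$$
*For the modified Pollak criterion, Theorem 2.2 i) holds without change.*

*Proof.* See the Appendix. ∎

When $\beta D\ge1$, the Shewhart test with thresholds $\nu_t(\beta)$ is feasible and stops no earlier than (3.2). The two rules then coincide, and we recover the solution in [8].

## 4. Families of post-change probability measures

We return to i.i.d. observations. Suppose that immediate detection is wanted for an arbitrary nonempty family of densities $f^\theta$, $\theta\in\Theta$, with positive likelihood ratios $\ell_t^\theta$ with respect to $f_\infty$. No ordering is assumed. The measures $\mathscr J_{\rm L}$ and $\mathscr J_{\rm P}$ now include an infimum over $\theta$. The delay still refers to the single density $f_0$, which need not belong to the family. For instance, one may monitor an upward drift while guarding against jumps of either sign.

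**Theorem 4.1.** *Let $1<D<\infty$ and $0\le\beta<1$.*

*i) Apply (2.3) with $a_t=1$, $b_t=0$ and*
$$
\Psi_t=\Psi=\{\psi:\ \mathsf E_\infty[\ell_1^\theta\psi(\xi_1)]\le1-\beta\ \text{ for all }\theta\}.
$$
*Then $G_t=G$ and $c_t=c$ do not depend on $t$, so that $U_t=cY_t$, and $\Gamma_{\rm L}(\beta)=G(0)$. This value is attained by a rule that continues at time $t+1$ with probability $\psi_{W_t}(\xi_{t+1})$, where $\psi_w$ is a suitable maximizer of $\mathsf E_\infty[\psi(\xi_1)G(w\ell_1)]$ over $\Psi$.*

*ii) If $\Theta$ is finite, there are weights $q^\theta(w)\ge0$ such that every rule attaining $\Gamma_{\rm L}(\beta)$ stops when $\sum_\theta q^\theta(W_{t-1})\ell_t^\theta>G(cY_t)$ and continues under the opposite strict inequality.*

*iii) If $\Theta$ is finite, apply (2.3) with unrestricted $\Psi_t$, $a_t=1+(1-\beta)\sum_\theta z^\theta_{t+1}$ and $b_t=\sum_\theta z_t^\theta\ell_t^\theta$. Then $\Gamma_{\rm P}(\beta)$ is attained, and it equals the minimum of $G_0(0)$ over bounded nonnegative arrays $z$. For a minimizing $z$, every optimum rule stops when $b_t>G_t(U_t)$ and continues when $b_t<G_t(U_t)$.*

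*Proof.* See the Appendix. ∎

For the modified Lorden criterion, the only memory needed is thus the ordinary CUSUM statistic, however large the family. When $c=0$ the rule has no memory, and ii) has the form of the mixture Shewhart test in Theorem 4.1 of [8].

**Remark.** In Theorem 2.1, the absence of atoms is used only for uniqueness and for solving (2.2). The proof that the last two inequalities of (2.1) imply $\mathsf E_\infty[T]\le\mathsf E_\infty[\mathcal T]$ applies equally to binomial or Poisson data.

## Appendix: Proofs

Here $\mathsf P$ and $\mathsf E$ without a subscript refer to $\mathsf P_\infty$. The lemmas are stated for the model of Section 3, which contains the i.i.d. model.

For a stopping time $T$, let $\delta_t=\mathsf E_t[T-t\mid\mathscr F_t]$ on $\{T>t\}$. Integrating out $\eta_{t+1}$ gives the continuation function
$$
\psi_{t+1}(x)=\mathsf P(T>t+1\mid\mathscr F_t,\xi_{t+1}=x).
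$$
Angle brackets denote integration over the next observation under its nominal law, with the past held fixed. Inside them we write $\ell$ for $\ell_{t+1}$. If the next observation has likelihood ratio $\ell'$, the conditional probability of continuing is $\langle\ell'\psi_{t+1}\rangle$.

The first lemma is a standard block argument; compare [16, Lemma 4.5]. The second is the summation device of Moustakides [7], written for general floors.

**Lemma A.1.** *For each $D<\infty$ there are $n\ge1$ and $\epsilon>0$ such that $\mathcal D(T)\le D$ implies $\mathsf P(T>t+jn\mid\mathscr F_t)\le(1-\epsilon)^j$ for all $t,j$. In particular, $\mathsf E[T-t\mid\mathscr F_t]\le M:=n/\epsilon$ on $\{T>t\}$.*

*Proof.* Take $n\ge2D$, and by (3.1) take $K\ge1$ with $\mathsf P_0(\ell_s>K)\le1/(4n)$ for all $s$. By Markov's inequality, the event $\{T\le t+n,\ \ell_{t+1}\le K,\ldots,\ell_{t+n}\le K\}$ has conditional $\mathsf P_t$-probability at least $1/4$ given $\mathscr F_t$. Its conditional $\mathsf P_\infty$-probability is therefore at least $\epsilon=K^{-n}/4$. Iterate. ∎

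**Lemma A.2.** *Let $U_t,W_t$ be given by (2.4) for any bounded floors $c_t\ge0$. If $\mathcal D(T)\le D$, then $\mathsf E\sum_{t<T}W_t<\infty$ and*
$$
R(T):=\mathsf E\sum_{t=0}^{T-1}\{D(W_t-U_t)-W_t\}=\mathsf E\sum_{t=0}^{T-1}(c_t-U_t)^+(D-\delta_t)\ge0.
$$

*Proof.* By induction, $W_n=\sum_{t\le n}(W_t-U_t)\ell_{t+1}\cdots\ell_n$. A change of measure gives
$$
\delta_t\mathbf 1_{\{T>t\}}=\sum_{n\ge t}\mathsf E[\ell_{t+1}\cdots\ell_n\mathbf 1_{\{T>n\}}\mid\mathscr F_t].
$$
Hence $\mathsf E\sum_{n<T}W_n=\mathsf E\sum_{t<T}(W_t-U_t)\delta_t$ by Tonelli's theorem. This is finite by Lemma A.1, since $W_t-U_t=(c_t-U_t)^+$ is bounded. ∎

**Proof of Theorem 2.1.** Let $\Delta(y)$ be the $\mathsf P_0$-mean of the run length of (1.4) started from $Y_0=y<h$, and put $\Delta(y)=0$ for $y\ge h$. The run length is pathwise nonincreasing in $y$ and does not depend on $y\in[0,1]$. For $\mathcal T$ we have $\delta_t=\Delta(Y_t)$, so $\mathcal D(\mathcal T)=\Delta(0)=\mathsf E_0[\mathcal T]$. The test always stops when $\ell_t\ge\nu$, and at $t=1$ it stops only then. This gives the formula for $\mathscr J^r_{\rm L}(\mathcal T)$.

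*Part i) for $h<\infty$.* Put $D=\Delta(0)$ and $\psi^*=\mathbf 1_{\{\ell<\nu\}}$, and define
$$
H(y)=\int_y^\infty\Delta(s)\,ds,\qquad d(w)=1+\langle\psi^*\ell\,\Delta(w\ell)\rangle,\qquad F(w)=\langle\psi^*H(w\ell)\rangle-w.
$$
The function $H$ is bounded, is strictly decreasing on $[0,h]$, and vanishes on $[h,\infty)$. Conditioning on the first observation shows that $d(w)=\Delta(w)$ for $1\le w<h$. Since $H(w\ell)-H(h\ell)=\int_w^h\ell\Delta(s\ell)\,ds$, Fubini's theorem gives
$$
F(w)-F(h)=\int_w^hd(s)\,ds\qquad\text{for all }w\ge1.
$$
Let $C=-F(h)$ and $e(y)=\int_h^{\max\{y,h\}}d(s)\,ds$, so that $e(y)\ge(y-h)^+$. Because $\Delta=D$ on $[0,1]$, we obtain for every $y\ge0$, with $w=\max\{y,1\}$,
$$
H(y)=\langle\psi^*H(w\ell)\rangle+C+e(y)+D(w-y)-w.\tag{A.1}
$$

Let $T$ satisfy the last two inequalities of (2.1), and write $W_t=\max\{Y_t,1\}$. On $\{T>t\}$ we have $\langle r(\ell)\psi_{t+1}\rangle\le\langle r(\ell)\psi^*\rangle$. We argue as in the Neyman–Pearson lemma. With $k=H(W_t\nu)/r(\nu)\ge0$,
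$$
\begin{aligned}
N_t&:=\langle(\psi^*-\psi_{t+1})H(W_t\ell)\rangle\\
&=\langle(\psi^*-\psi_{t+1})\{H(W_t\ell)-kr(\ell)\}\rangle+k\langle(\psi^*-\psi_{t+1})r(\ell)\rangle\ge0.
\end{aligned}\tag{A.2}
$$
Indeed, both factors in the first integrand are nonnegative for $\ell<\nu$ and nonpositive for $\ell\ge\nu$.

Let $X_t=H(Y_t)\mathbf 1_{\{T>t\}}$. By (A.1),
$$
X_t-\mathsf E[X_{t+1}\mid\mathscr F_t]=\mathbf 1_{\{T>t\}}\{C+e(Y_t)+N_t+D(W_t-Y_t)-W_t\}.
$$
Take expectations and sum over $t$. Lemma A.1 gives $\mathsf E[X_n]\to0$, and Lemma A.2 applies with $c_t=1$. Thus
$$
H(0)=C\,\mathsf E[T]+\mathsf E\sum_{t=0}^{T-1}\big\{e(Y_t)+N_t+(1-Y_t)^+(D-\delta_t)\big\}.\tag{A.3}
$$

The three terms in braces are nonnegative, and they all vanish for $T=\mathcal T$. The first vanishes because $Y_t<h$ before stopping. The second vanishes because $\psi_{t+1}$ differs from $\psi^*$ only where $H(W_t\ell)=0$. The third vanishes because $\delta_t=D$ when $Y_t\le1$. Hence $C=H(0)/\mathsf E[\mathcal T]>0$, and (A.3) gives $\mathsf E[T]\le\mathsf E[\mathcal T]$.

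If the first inequality of (2.1) also holds, all three terms vanish for $T$. We identify $\psi_{t+1}$ on $\{T>t\}$.

- If $W_t\nu<h$, then $k>0$ and $H(W_t\ell)-kr(\ell)$ vanishes only at $\ell=\nu$. So $N_t=0$ forces $\psi_{t+1}=\psi^*$ almost everywhere.
- If $W_t\nu\ge h$, then $N_t=0$ forces $\psi_{t+1}=1$ on $\{W_t\ell<h\}$. Since $e(Y_{t+1})=0$ on $\{T>t+1\}$, we also have $\psi_{t+1}=0$ on $\{W_t\ell>h\}$.

In both cases $\psi_{t+1}=\mathbf 1_{\{\ell<\nu,\,W_t\ell<h\}}$ almost everywhere. Therefore $T=\mathcal T$.

*Part i) for $h=\infty$.* Replace $H$ by the constant 1 in (A.2). This gives $\langle\psi_{t+1}\rangle\le\langle\psi^*\rangle$, with equality only if $\psi_{t+1}=\psi^*$. Hence $\mathsf P(T>t)\le\langle\psi^*\rangle^t=\mathsf P(\mathcal T>t)$. The first inequality of (2.1) forces equality for all $t$, so $T=\mathcal T$.

*Part ii).* By i), it suffices to solve (2.2). For $D\ge D_{\rm S}(\gamma)$ take the Shewhart test. Otherwise $D_{\rm C}(\gamma)<D_{\rm S}(\gamma)$. The threshold $h_{\rm C}$ of the CUSUM test with false alarm period $\gamma$ then exceeds 1, because a CUSUM test with threshold at most 1 is a Shewhart test.

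Since $\ell_t$ and $Y_t$ have no atoms for $t\ge1$, convergence of the thresholds implies almost sure convergence of $\mathcal T(\nu,h)$ in $[1,\infty]$, under both $\mathsf P_\infty$ and $\mathsf P_0$. For finite $h\ge h_{\rm C}$, dominated convergence shows that $\nu\mapsto\mathsf E[\mathcal T(\nu,h)]$ is continuous on $[0,h]$. It runs from 1 to a value of at least $\gamma$, so it equals $\gamma$ at some $\nu(h)$. Let $\nu(\infty)$ be the Shewhart threshold. Two solutions for the same $h$ give ordered stopping times with equal means. Hence $\mathcal T_h=\mathcal T(\nu(h),h)$ is well defined almost surely.

Let $h_n\to h$ in $[h_{\rm C},\infty]$, and pass to any subsequence along which $\nu(h_n)$ converges to some $\nu\le h$. By Fatou's lemma, $\mathsf E[\mathcal T(\nu,h)]\le\gamma$. So either $h<\infty$, or $\mathsf P(\ell_1\ge\nu')>0$ for some $\nu'>\nu$. The times $\mathcal T_{h_n}$ are thus eventually dominated by a fixed CUSUM or Shewhart time, which is integrable under both measures. It follows that $\mathsf E[\mathcal T(\nu,h)]=\gamma$ and $\mathsf E_0[\mathcal T_{h_n}]\to\mathsf E_0[\mathcal T_h]$.

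Consequently $h\mapsto\mathsf E_0[\mathcal T_h]$ is continuous on $[h_{\rm C},\infty]$. Its values at the endpoints are $D_{\rm C}(\gamma)$ and $D_{\rm S}(\gamma)$, so it takes the value $D$. ∎

The remaining proofs rest on two further lemmas.

**Lemma A.3.** *Let $1<D<\infty$. Let each $\Psi_t$ be convex and weak\* closed in $L^\infty$, and let it contain 0. Let $a_t\ge1$, $b_t\ge0$, $b_0=0$ and $\sup_t(a_t+\mathsf E[b_t])<\infty$. Then the iterates of (2.3) converge to a solution of (2.3) in which each $G_t$ is convex with slopes in $[-D,-1]$, $G_t(0)\ge1$, and the sequences $G_t(0)$ and $c_t$ are bounded.*

*Call $T$ admissible if $\mathcal D(T)\le D$ and $\psi_t\in\Psi_t$ almost surely for all $t$. The maximum of*
$$
L(T)=\mathsf E\sum_{t=0}^{T-1}(a_t-b_t)
$$
*over admissible rules is $G_0(0)$. It is attained by a rule for which $\psi_{t+1}$, on $\{T>t\}$, depends on the past only through $W_t$. An admissible $T$ is a maximizer if and only if, almost surely on each $\{T>t\}$:*

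*(a) $\psi_{t+1}$ attains the maximum that defines $g_t(W_t)$;*

*(b) $\delta_t=D$ whenever $U_t<c_t$.*

*Proof.* Call a solution of (2.3) *regular* if the $G_t$ are convex with slopes in $[-D,-1]$ and $\sup_tG_t(0)<\infty$. We first prove the assertions for any regular solution, and then construct one.

For a regular solution, $g_t$ is convex and $g_t(w)\ge a_t-w$. Hence $G_t(0)=g_t(c_t)+Dc_t\ge1+(D-1)c_t$, and the floors are bounded. By convexity, the minimum in (2.3) is attained at $w=\max\{u,c_t\}$, so
$$
G_t(U_t)=g_t(W_t)+D(W_t-U_t).\tag{A.4}
$$

*Step 1: upper bound.* Let $T$ be admissible, and let $N_t\ge0$ be the amount by which $\psi_{t+1}$ falls short of the maximum in $g_t(W_t)$. For $X_t=\{G_t(U_t)-b_t\}\mathbf 1_{\{T>t\}}$, relation (A.4) gives
$$
X_t-\mathsf E[X_{t+1}\mid\mathscr F_t]=\mathbf 1_{\{T>t\}}\{a_t-b_t+N_t+D(W_t-U_t)-W_t\}.
$$
By Lemmas A.1 and A.2,
$$
\mathsf E|X_n|\le\text{const}\cdot\mathsf P(T>n-1)+D\,\mathsf E[W_n\mathbf 1_{\{T>n\}}]\to0.
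$$
Summation yields $G_0(0)=L(T)+\mathsf E\sum_{t<T}N_t+R(T)$. So $L(T)\le G_0(0)$, with equality exactly when (a) and (b) hold.

*Step 2: attainment.* Let $\Delta_t(u)=-G_t'(u+)\in[1,D]$, and put
$$
d_t(w,\psi)=1+\langle\psi\ell\,\Delta_{t+1}(w\ell)\rangle.
$$
The function $\Delta_{t+1}$ is right continuous with countably many jumps, and $\ell$ has no atoms. Therefore $w\mapsto\ell\Delta_{t+1}(w\ell)$ is continuous from $[0,\infty)$ into $L^1$.

It follows that $a_t-w+\langle\psi\{G_{t+1}(w\ell)-b_{t+1}\}\rangle$ has derivative $-d_t(w,\psi)$ in $w$. The expression and its derivative are jointly continuous on $[0,\infty)\times\Psi_{t+1}$, where $\Psi_{t+1}$ carries its compact metrizable weak\* topology. By Danskin's theorem [3], $-g_t'(w+)$ is the minimum of $d_t(w,\cdot)$ over the maximizers at $w$. For $w>0$, $-g_t'(w-)$ is the corresponding maximum.

We now choose a maximizer $\psi_{t,w}$ for each $w\ge c_t$.

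- If $w>c_t$, or if $w=c_t=0$, choose one with $d_t=-g_t'(w+)=\Delta_t(w)$.
- If $w=c_t>0$, choose one with $d_t=D$. It exists because the maximizers form a convex set and $-g_t'(c_t+)\le D\le-g_t'(c_t-)$.

The choice can be made measurable. Take any Borel selection of maximizers [1, Theorem 18.19], and correct it at $c_t$ and at the countably many points where $g_t$ is not differentiable. A version that is jointly measurable in $(w,x)$ is obtained as the limit of averages over refining finite partitions of the sample space.

By construction,
$$
d_t(W_t,\psi_{t,W_t})=\Delta_t(U_t)\tag{A.5}
$$
unless $U_t=c_t>0$. That event is null, because given the past $U_t$ is either zero or has no atoms.

Let $T$ continue at time $t+1$ with probability $\psi_{t,W_t}(\xi_{t+1})$. For $t\ge s$, (A.5) says that
$$
\Delta_t(U_t)\mathbf 1_{\{T>t\}}=\mathbf 1_{\{T>t\}}+\mathsf E_s[\Delta_{t+1}(U_{t+1})\mathbf 1_{\{T>t+1\}}\mid\mathscr F_t].
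$$
Iterating on $\{T>s\}$, we see that $\Delta_s(U_s)-\sum_{t=s}^{n-1}\mathsf P_s(T>t\mid\mathscr F_s)$ lies between 0 and $D\,\mathsf P_s(T>n\mid\mathscr F_s)$. The series therefore converges, and so this difference tends to zero. Hence $\delta_s=\Delta_s(U_s)\le D$, with equality when $U_s<c_s$. The rule is admissible and satisfies (a) and (b).

*Step 3: existence.* Suppose that $G_{t+1}$ is convex with slopes in $[-D,-1]$. Then $g_t$ is convex with slopes at most $-1$. The function $G_t$ equals $g_t$ on $[c_t,\infty)$ and has slope $-D$ on $[0,c_t]$, so it is again convex with slopes in $[-D,-1]$.

Let $G_t^N$ be the iterates started at time $N$, extended by $G_t^N(u)=a_t-u$ for $t\ge N$. They form a regular solution for the data in which $\Psi_t$ is replaced by $\{0\}$ for $t>N$. Apply Steps 1 and 2 to the observations after time $t$. Together with Lemma A.1, they give $G_t^N(0)\le M\sup_sa_s$.

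The recursion is monotone and $G_N^{N+1}\ge G_N^N$. So $G_t^N$ increases with $N$ to a finite convex limit $G_t$ with the same bounds. By monotone convergence and an interchange of suprema, $g_t^N$ increases to the function $g_t$ given by the first line of (2.3). The convergence is locally uniform by Dini's theorem, and the minimizers $c_t^N$ are bounded. Hence the second line of (2.3) also passes to the limit, and $\{G_t\}$ is a regular solution. ∎

**Lemma A.4.** *i) Let $\mathcal D(T)\le D$. Obtain $T'$ from $T$ by raising an extra alarm at each time $t\ge1$ with probability $p_t$, independently of everything else. Then $\mathcal D(T')\le D$ and*
$$
\mathsf E[T']\ge\mathsf E[T]-M\sum_{t\ge1}p_t\mathsf P(T>t-1).
$$

*ii) In the models of Sections 2–4, let $\Gamma$ be $\Gamma_{\rm L}$ or $\Gamma_{\rm P}$, and suppose $\Gamma(0)\ge\gamma>1$. Then $\Gamma(\beta)=\gamma$ has a largest root $\beta^*\in[0,1)$. It is the value of the corresponding max-min problem, whose solutions are the rules attaining $\Gamma(\beta^*)$.*

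*Proof.* i) The extra coins are available because each $\eta_t$ can be split into two independent uniform variables. Since $T'\le T$, the delay bound is preserved. Moreover,
$$
\mathsf E[T]-\mathsf E[T']\le\sum_{t\ge1}p_t\sum_{n\ge t}\mathsf P(T>n),
$$
and Lemma A.1 bounds the inner sum by $M\mathsf P(T>t-1)$.

ii) For $\beta'<\beta$, the constant choice $p_t=p=(\beta-\beta')/(1-\beta')$ raises a guaranteed detection probability $\beta'$ to $\beta$, under either criterion. So $0\le\Gamma(\beta')-\Gamma(\beta)\le M^2p$, and $\Gamma$ is continuous on $[0,1)$.

The likelihood ratios are positive, so the constraint at $t=0$ forces $\mathsf P(T>1)\to0$ uniformly as $\beta\to1$. Since $\mathsf E[T]\le1+M\mathsf P(T>1)$, we get $\Gamma(\beta)\to1$. Thus $\beta^*$ exists, and $\Gamma(\beta)<\gamma$ for $\beta>\beta^*$. The remaining claims follow from the definition of $\Gamma$. ∎

**Proof of Theorem 2.2.** *Part i).* We work in the model of Section 3, with finitely many alternatives $\ell_t^\theta$, so that the argument also covers the Pollak parts of Theorems 3.1 and 4.1. The constraint $\mathscr J_{\rm P}(T)\ge\beta$ says that
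$$
v_t^\theta(T):=\mathsf E[\ell_t^\theta\mathbf 1_{\{T>t\}}]-(1-\beta)\mathsf P(T>t-1)\le0\qquad\text{for all }t\ge1\text{ and all }\theta.
$$
The Lagrangian $L(T,z)=\mathsf E[T]-\sum_{t,\theta}z_t^\theta v_t^\theta(T)$ is the functional of Lemma A.3 with the data of Theorem 4.1 iii). Its maximum over rules with $\mathcal D(T)\le D$ is therefore $G_0(0)$. This is at least $\Gamma_{\rm P}(\beta)$ for every bounded $z\ge0$.

To obtain a saddle point, we describe rules by their survival functions $s_t=\mathsf P(T>t\mid\xi_1,\ldots,\xi_t)$, as Tajer [16] does for Pollak's average delay. They satisfy $1=s_0\ge s_1\ge\cdots\ge0$. If $\mathcal D(T)\le D$, they also satisfy
$$
\sum_{n=t}^N\mathsf E[s_n\ell_{t+1}\cdots\ell_n\mid\xi_1,\ldots,\xi_t]\le Ds_t\qquad\text{for all }N\ge t\ge0.
$$
Conversely, any such sequence is realized by the rule that continues at time $t+1$ with probability $s_{t+1}/s_t$, and that rule has $\mathcal D(T)\le D$.

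These sequences form a convex set that is compact in the product of the weak\* topologies. Fix $K>M/(1-\beta)$ and restrict every $z_t^\theta$ to $[0,K]$, which gives a second compact convex set. The Lagrangian is affine in each argument. It is also continuous in each, because its series converge uniformly by Lemma A.1. Sion's minimax theorem [15] gives
$$
\min_z\max_TL(T,z)=\max_T\{\mathsf E[T]-KV(T)\},\qquad V(T)=\sum_{t,\theta}v_t^\theta(T)^+,\tag{A.6}
$$
and the extrema are attained.

Given $T$, apply Lemma A.4 i) with
$$
p_t=\max_\theta\frac{v_t^\theta(T)^+}{\mathsf E[\ell_t^\theta\mathbf 1_{\{T>t\}}]},\qquad 0/0=0.
$$
The resulting rule $T'$ satisfies all the constraints, since
$$
v_t^\theta(T')=\prod_{j<t}(1-p_j)\,\big\{(1-p_t)\mathsf E[\ell_t^\theta\mathbf 1_{\{T>t\}}]-(1-\beta)\mathsf P(T>t-1)\big\}\le0.
$$
Whenever $v_t^\theta(T)>0$, the corresponding denominator in $p_t$ exceeds $(1-\beta)\mathsf P(T>t-1)$. Therefore
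$$
\mathsf E[T]-\frac M{1-\beta}V(T)\le\mathsf E[T']\le\Gamma_{\rm P}(\beta).
$$
By the choice of $K$, the value of (A.6) is $\Gamma_{\rm P}(\beta)$, and a maximizer on the right has $V(T)=0$. So $\Gamma_{\rm P}(\beta)$ is attained and equals $\min_zG_0(0)$.

Let $z$ be any minimizer and $T$ any optimum rule. Then $L(T,z)\ge\mathsf E[T]=G_0(0)$, so $T$ satisfies (a) and (b) of Lemma A.3. By (a), it stops when $b_t>G_t(U_t)$ and continues when $b_t<G_t(U_t)$.

For the single alternative $f_0$, the function $x\mapsto z_tx-G_t(wx)$ is strictly increasing, unless $z_t=w=0$, in which case it is a negative constant. Ties therefore have probability zero, and $T$ equals (2.5).

*Part ii).* Rule (2.5) stops when $\ell_t\ge\lambda_t(W_{t-1})$, where $\lambda_t(w)$ is the root of $z_tx=G_t(wx)$, taken to be $\infty$ if there is none. The function $\lambda_t$ is strictly decreasing.

Let $\mathcal T=\mathcal T(\nu,h)$ solve (1.2). It is neither a Shewhart nor a CUSUM test, so $1<\nu<h<\infty$. Suppose that the two problems have the same value. Since $\mathscr J_{\rm P}\ge\mathscr J_{\rm L}$, the rule $\mathcal T$ then solves (1.3). So it equals (2.5) and satisfies (b). As the cdf of $\ell_1$ is strictly increasing, the thresholds of the two rules agree:
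$$
\lambda_{t+1}(W_t)=\min\Big\{\nu,\frac h{\max\{Y_t,1\}}\Big\}\quad\text{almost surely on }\{\mathcal T>t\}.\tag{A.7}
$$

Let $t\ge1$ be the first time at which $A=\{\mathcal T>t,\ Y_t>h/\nu\}$ has positive probability. Considering paths on which all likelihood ratios lie in $(1,\nu)$ shows that $t$ exists. It also shows that $B=\{\mathcal T>t,\ 1<Y_t<h/\nu\}$ has positive probability. By (A.7), $W_{t-1}$ equals a constant $w$ on $\{\mathcal T>t-1\}$. Likewise, $W_t$ is constant on $B$ and differs from that constant on $A$.

If $w=0$, then $W_t=c_t$ on both $A$ and $B$, which is impossible. So $U_t=w\ell_t$ has no atoms on $\{\mathcal T>t-1\}$. The variable $W_t$ can then be constant on $B$ only if $U_t<c_t$ there. By (b), $\Delta(Y_t)=D$ on $B$, where $\Delta$ is as in the proof of Theorem 2.1.

However, $\Delta(y)<D$ for $1<y<h$. Indeed, with positive probability an initial string of likelihood ratios lies in $(1,\nu)$ and has product in $[h/y,h)$. On this event the chart started from $y$ stops strictly before the chart started from 1. This contradiction proves ii). ∎

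**Proof of Theorem 2.3.** *Upper bound.* Let $T_{\rm C}$ be the CUSUM test with mean $\bar\gamma=\gamma/(1-\alpha\gamma)$ under $\mathsf P_\infty$. Let $\mathcal S$ be the Shewhart test with threshold $\nu$, and put $T=\min\{\mathcal S,T_{\rm C}\}$. Then $\mathscr J_{\rm P}(T)\ge\mathscr J_{\rm L}(T)\ge\beta$ and $\mathcal D(T)\le\bar D_0$.

The mean residual run length of CUSUM never exceeds $\bar\gamma$, and $\mathsf P(T<T_{\rm C})\le\mathsf P(\ell_T\ge\nu)=\alpha\mathsf E[T]$. Hence $\bar\gamma\le\mathsf E[T](1+\alpha\bar\gamma)$, which means that $\mathsf E[T]\ge\gamma$.

*A restart inequality.* Let $\mathcal D(T)\le D<\infty$ and $x>0$. Put $b=\mathsf P_0(\ell_1\ge x)$ and $q=\mathsf P(\ell_T<x)$. We claim that, if $bD<1$, then $q>0$ and
$$
\frac1D\le b+\frac1{D_{\rm C}(\mathsf E[T]/q)}.\tag{A.8}
$$
Run $T$ repeatedly, starting afresh after every alarm. Let $T'$ be the first alarm at which the current likelihood ratio is below $x$.

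After a change, and given any history, the run in progress has mean residual length at most $D$. It therefore ends with a likelihood ratio of at least $x$ with probability at most $bD$. The same holds for every later run, so $\mathcal D(T')\le D/(1-bD)$. Lemma A.1 now gives $q>0$, and Wald's identity gives $\mathsf E[T']=\mathsf E[T]/q$. The definition of $D_{\rm C}$ yields (A.8). When $bD\ge1$, the lower bounds derived next are trivial.

*Lower bound for $D_{\rm L}$.* By Theorem 2.1, a rule satisfying the constraints with delay $D$ can be replaced by a combined chart $T$ with $\mathsf E[T]=\gamma$, $\mathcal D(T)\le D$ and $\mathscr J_{\rm L}(T)\ge\beta$. The last inequality implies $T\le\mathcal S$ almost surely. Take $x=\nu$. Then $b=\beta$ and $q=1-\alpha\gamma$, and (A.8) is the required bound.

*Lower bound for $D_{\rm P}$.* As in [8], summing the constraints over $t$ gives $\beta\mathsf E[T]\le\mathsf E[\ell_T]$. With $x=\epsilon\nu$ we have
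$$
\ell_T\le\epsilon\nu+\nu\mathbf 1_{\{\ell_T\ge x\}}+(\ell_T-\nu)^+.
$$
By Wald's identity,
$$
\mathsf E[(\ell_T-\nu)^+]\le\mathsf E\sum_{t=1}^T(\ell_t-\nu)^+=(\beta-\nu\alpha)\mathsf E[T].
$$
Together these give $q\le1+\epsilon-\alpha\mathsf E[T]$. Hence $q/\mathsf E[T]\le(1+\epsilon-\alpha\gamma)/\gamma$, and (A.8) completes part i).

*Asymptotics.* By (2.6),
$$
\bar D_\epsilon=D_{\rm C}(\gamma)-I^{-1}\log(1+\epsilon-\rho)+o(1)=O(\log\gamma).
$$
An inequality $1/D\le1/\bar D+b$ implies $D\ge\bar D-b\bar D^2$. The second moment assumption gives
$$
\beta\le\alpha\sqrt\gamma+\mathsf P_0(\ell_1>\sqrt\gamma)=o(\log^{-2}\gamma),
$$
which proves (2.7). Under the additional condition, we get in the same way $\bar D_\epsilon-o(1)\le D_{\rm P}\le\bar D_0$ for every $\epsilon>0$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.1.** The condition $\mathscr J_{\rm L}(T)\ge\beta$ is equivalent to $\psi_t\in\Psi_t$ almost surely for all $t$, and $L(T)=\mathsf E[T]$. By Lemma A.3, $\Gamma_{\rm L}(\beta)=G_0(0)$ is attained, and every optimum rule satisfies (a). It remains to identify the maximizer in (2.3).

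Drop the time index, and let $k=G(w\nu)^+/\nu$, with $k=0$ if $\nu=\infty$. Almost everywhere we have $G(w\ell)\ne k\ell$ and
$$
\psi^\circ:=\mathbf 1_{\{\ell<\nu,\ w\ell<h\}}=\mathbf 1_{\{G(w\ell)>k\ell\}}.
$$
This function belongs to $\Psi$, and $\langle\ell\psi^\circ\rangle=1-\beta$ when $k>0$. For any $\psi\in\Psi$,
$$
\langle(\psi^\circ-\psi)G(w\ell)\rangle=\langle(\psi^\circ-\psi)\{G(w\ell)-k\ell\}\rangle+k\langle(\psi^\circ-\psi)\ell\rangle\ge0,
$$
with equality only if $\psi=\psi^\circ$ almost everywhere. So every optimum rule equals (3.2). The Pollak statement was proved with Theorem 2.2. ∎

**Proof of Theorem 4.1.** The set $\Psi$ is convex and weak\* closed, and it contains 0. Since $L^1$ is separable, countably many of its constraints suffice to define it. Hence $\mathscr J_{\rm L}(T)\ge\beta$ is equivalent to $\psi_t\in\Psi$ almost surely for all $t$.

The iterate $G_t^N$ depends only on $N-t$. So $G_t$ and $c_t$ do not depend on $t$, and the selection in Step 2 of Lemma A.3 can be taken independent of $t$. By (2.4), $U_t=cY_t$. Part i) now follows from Lemma A.3.

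For ii), fix $w$. The function $\psi=0$ satisfies the finitely many constraints strictly. The Lagrange multiplier theorem therefore gives $q^\theta(w)\ge0$ such that every maximizer over $\Psi$ also maximizes
$$
\Big\langle\psi\Big\{G(w\ell)-\sum_\theta q^\theta(w)\ell^\theta\Big\}\Big\rangle
$$
over all $[0,1]$-valued $\psi$. Such a function equals 1 where the expression in braces is positive, and 0 where it is negative. Condition (a) of Lemma A.3 gives ii).

Part iii) was proved with Theorem 2.2. ∎
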